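# A Square-Root Law for Memory in Bayesian Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational agents with Gaussian signals arrive in generations of size $K$ and observe every action from the last $L$ generations. Dasaratha and He showed that such a society eventually aggregates at most four signals per generation, whatever $K$ and $L$ are. We find the exact long-run rate and the time it takes to set in. The constant four is the best possible, but a window of length $L$ postpones the inefficiency for order $L^2$ generations. For fixed $K\ge 3$ and $T\to\infty$, the share of signals lost by generation $T$ vanishes if and only if $L/\sqrt T\to\infty$. If $L\to\infty$ but $L/\sqrt T\to0$, society aggregates $4(K-1)/K$ signals per generation in the limit. Deleting old actions in batches gives a subnetwork that loses at most a $1/L$ share at every horizon.

*Keywords:* social learning, information confounding, aggregative efficiency, bounded memory

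## 1 Introduction

Records of past behavior are often kept for a fixed length of time. A platform displays the last year of ratings, and a firm's newcomers can consult only the cohorts that have not yet retired. How long must the record be for rational agents to make use of what their predecessors knew?

We study this question in the Gaussian model of Dasaratha and He (2026), where accuracy is measured in units of private signals. Agents arrive in generations of size $K$. If they see the whole history, each generation adds $K$ signals to society's knowledge. Dasaratha and He prove that if agents see only the last $L$ generations, at most four signals per generation are added in the long run.

That bound holds $L$ fixed as time passes. It cannot apply uniformly in $L$, because nothing is lost during the first $L+1$ generations. So it does not tell a designer who cares about $T$ generations how much of the history to keep.

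This paper shows that the threshold is $\sqrt T$. Fix $K\ge3$. A window much longer than $\sqrt T$ lets generation $T$ aggregate nearly all earlier signals, although it sees only a vanishing fraction of earlier actions when the window is much shorter than $T$. A window of order $\sqrt T$ loses a positive share. For windows much shorter than $\sqrt T$, the four-signal bound already applies. The threshold has no logarithmic gap.

We also compute the long-run rate for every $K\ge2$ and $L\ge1$. As generations become large, it approaches $2$, $3$ and $2+\sqrt2$ for windows of length one, two and three. Its supremum is four.

Finally, the way records expire matters. With $K=100$ and $L=10$, a rolling window aggregates about $3.9$ signals per generation in the long run. Clearing the record every ten generations, keeping only the latest one, removes links from the network and raises this rate to about $90$.

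## 2 Model

The state $\omega\in\{0,1\}$ is uniformly distributed. Private signals are conditionally independent, with law $\mathcal N(1,\sigma^2)$ if $\omega=1$ and $\mathcal N(-1,\sigma^2)$ if $\omega=0$. Each agent acts once and plays her posterior belief, given her signal and her neighbors' actions. The network is common knowledge.

Each generation has $K\ge2$ agents. The first generation observes nobody. Agents in generation $t\ge2$ observe everyone in generations $a(t),\dots,t-1$, where $a(\cdot)$ is nondecreasing, $a(1)=1$ and $a(t)\le t-1$ for $t\geq 2$. The **rolling network** with window $L$ has $a(t)=\max\{1,t-L\}$.

We work with log-likelihood ratios of signals and actions. Dasaratha and He (2026, Propositions 1 and 2) show that rational log-actions are linear in log-signals. They also show that each log-action has conditional law $\mathcal N(\pm 2r/\sigma^2,4r/\sigma^2)$ for some $r$ that does not depend on $\sigma$. The agent is then said to *aggregate $r$ signals*.

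Let $r_t$ be this number for an agent in generation $t$. The *aggregative efficiency* is $\lim_t r_t/(Kt)$. Since $K(T-1)+1$ signals are available to an agent in generation $T$, the **share lost** is
$$\Lambda(T)=1-\frac{r_T}{K(T-1)+1}.$$

## 3 Basic Results about Information Loss

Put $c=1/(K-1)$, $q=1-1/K$ and $R_t=r_t/q$. For $t\ge2$, define
$$x_t=R_t-R_{t-1}-2,\qquad z_t=1+c^2-cx_t .$$
Then $z_t$ measures the loss in generation $t$:
$$r_t-r_{t-1}=q(x_t+2)=K-\frac{(K-1)^2}{K}\,z_t. \tag{1}$$
Let $D(a,a-1)=1$, $D(a,a)=R_a-1$, and $D(a,s)=x_sD(a,s-1)-D(a,s-2)$ for $s>a$. The next result determines $(r_t)$ recursively. All proofs are in the Appendix.

**Proposition 1.** *For every $t$, $D(a(t),t)=c\,D(a(t),t-1)>0$. For $t\ge2$ we have $0\le z_t<1$, and $z_t=0$ if $a(t)=a(t-1)$.*

So information is lost only when something leaves the record. To see why old actions matter, suppose nothing is ever deleted. The change in the average log-action is then the current average log-signal plus $K-1$ times the previous one. Undoing this moving average requires weights of order $(K-1)^j$ on actions taken $j$ generations ago. The oldest actions receive the largest weights, and these are the ones a rolling window removes.

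## 4 Rolling Networks

### 4.1 The Long-Run Rate

**Theorem 1.** *Let $K\ge2$ and $L\ge1$. Let $\alpha$ be the unique solution in $(0,\pi/(L+1))$ of $(K-1)\sin((L+1)\alpha)=\sin(L\alpha)$. In the rolling network,*
$$\lim_{t\to\infty}(r_t-r_{t-1})=\frac{4(K-1)}{K}\cos^2\frac{\alpha}{2}.$$
*This rate increases strictly in $L$ to $4(K-1)/K$. As $K\to\infty$, it tends to $4\cos^2\frac{\pi}{2L+2}$.*

Aggregative efficiency is this rate divided by $K$. For $L=1$ the rate is $2-1/K$, as Dasaratha and He found. For $K=2$, long windows approach full efficiency. For $K\ge3$ they do not, since $4(K-1)/K<K$.

### 4.2 How Much Memory Is Needed

Our main result compares the window with the horizon.

**Theorem 2.** *For each $K\ge3$ there is a constant $C$ such that, in the rolling network with any window $L\geq1$ and for any $T\geq 1$:*

*(a) $\Lambda(T)\le C\sqrt T/L$.*

*(b) If $T\ge5L$, then $\Lambda(T)\ge\exp\big(-C(1+L^2/T)\big)$.*

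*(c) $\big|r_T/T-4(K-1)/K\big|\le C\big(L^{-1/4}+(L^2/T)^{1/12}\big)$.*

**Corollary 1.** *Fix $K\ge3$. For each horizon $T$ take a rolling network with window $L=L(T)$, and let $T\to\infty$. Then $\Lambda(T)\to0$ if and only if $L/\sqrt T\to\infty$. If $L/\sqrt T\to0$, then $\limsup r_T/T\le4(K-1)/K$, and $r_T/T$ converges to this value if also $L\to\infty$.*

The corollary follows from Theorem 2, using Theorem 1 along subsequences where $L$ is bounded.

The intuition is that losses echo. The first deletion causes a short burst of loss, and the loss in generation $t$ responds mainly to losses near generation $t-L$. The bursts therefore recur once per window and widen only slowly. It takes order $L$ passes, or order $L^2$ generations, for them to fill the window.

The Appendix makes this precise with a delay equation for the determinant of the observed covariance matrix. Part (a) bounds how fast stretches of low loss can shrink. Parts (b) and (c) use the fact that two solutions of the recursion defining $D$ span a constant area, so they cannot both decay. We show that they would decay if losses stayed away from their long-run level for too long.

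## 5 Application: Deleting Records in Batches

The **batch network** has $a(t)=1+L\lfloor (t-2)/L\rfloor$ for $t\ge2$. Whenever the record would exceed $L$ generations, it is cut back to the latest one. This is a subnetwork of the rolling network.

**Proposition 2.** *Let $K\ge2$ and $L\geq1$. The batch network has $\Lambda(T)\le1/L$ for all $T$, and its aggregative efficiency is $1-(K-1)^2/(K^2L)$.*

Thus a window of length $1/\epsilon$ keeps the share lost below $\epsilon$ forever under batch deletion. Under rolling deletion with $K\geq3$, a small loss requires a window of order at least $\sqrt T$.

## 6 Related Literature and Conclusion

The closest work is Dasaratha and He (2026). The model, the signal count and the upper bound of four are theirs, and Proposition 1 is a covariance calculation of the kind they use. Our contributions are the exact limit in Theorem 1 and the threshold in Theorem 2.

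Eyster and Rabin (2014) explain why rational agents put negative weights on some predecessors. Stolarczyk et al. (2017) characterize lossless transmission in layered Gaussian networks. Larson (2015) studies Gaussian learning from a summary statistic of past actions, and Drakopoulos, Ozdaglar and Tsitsiklis (2013) study finite windows with binary actions. Kearns, Roth and Ryu (2026) and Pal (2026) ask how deep a network must be to aggregate correlated features.

Several tools are classical. Writing tridiagonal determinants as areas in the plane is standard in the theory of continuants and friezes (Coxeter, 1971). Our delay equation resembles a damped discrete version of the equation of Pinney (1950). Lemma A.4 adapts the entropy method for scalar conservation laws (Kruzhkov, 1970).

Two questions remain. We do not determine the limiting loss when $T/L^2$ tends to a positive constant. We also do not claim that the error bounds in Theorem 2 have optimal exponents.

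## Appendix: Proofs

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $K$ and may change from line to line. Intervals of generations consist of integers.

### A.1 Proofs of Propositions 1 and 2

Identify a linear combination of log-signals with its vector of weights. Log-signals are conditionally i.i.d. $\mathcal N(\pm2/\sigma^2,4/\sigma^2)$. So the log-likelihood ratio of a family of linear combinations is the orthogonal projection of the all-ones vector $\mathbf 1$ onto their span. Agent $i$ in generation $t$ therefore plays $e_i+y_t$, where $y_t$ is the projection onto the observed log-actions, and $r_t=1+\mathbf 1\cdot y_t=1+|y_t|^2$.

Let $\bar e_t$ be the average of the unit vectors $e_i$ in generation $t$, and let $v_t=y_t+\bar e_t$. The observed span is generated by $v_{a(t)},\dots,v_{t-1}$ and by differences $e_i-e_j$ within observed generations. By induction, each $v_s$ has equal weights within each generation. These differences are thus orthogonal to $\mathbf 1$ and to every $v_s$, so $y_t$ is the projection onto $v_{a(t)},\dots,v_{t-1}$. Hence
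$$|v_t|^2=r_t-q,\qquad v_t\cdot v_s=\mathbf 1\cdot v_s=r_s\quad(a(t)\le s<t).$$

Fix $t$ and put $a=a(t)$. As $a(\cdot)$ is nondecreasing, these formulas give all inner products among $v_a,\dots,v_t$. Let $M_t$ be $1/q$ times the Gram matrix of $v_a,\ v_{a+1}-v_a,\dots,v_t-v_{t-1}$. It is tridiagonal, with diagonal $(R_a-1,x_{a+1},\dots,x_t)$ and ones next to the diagonal. Its leading principal minors are the $D(a,s)$.

The ratio $D(a,s)/D(a,s-1)$ is $1/q$ times the squared distance from $v_s$ to the span of $v_a,\dots,v_{s-1}$. It is at least $|\bar e_s|^2/q=c$, with equality if $a=a(s)$. Taking $s=t$ gives the stated identity, and then
$$x_t=c+\frac{D(a,t-2)}{D(a,t-1)}\in(c,\ c+1/c].$$
The upper endpoint is attained if $a(t)=a(t-1)$. This proves Proposition 1.

In the batch network, $z_t=0$ except at $t=nL+2$ with $n\ge1$. At those times $a(t)=t-1$, so $z_t=1-c/(R_{t-1}-1)\to1$. At most $(T-1)/L$ of them occur by generation $T$. Proposition 2 follows from (1). ∎

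### A.2 The Delay Equation

From now on the network is rolling. Proposition 1 gives $t/C\le R_t\le Ct$ and $2<R_t-R_{t-1}\le C$.

**Lemma A.1.** *(i) If $k\le L$ and $t>k$, the average of $z_{t-k+1},\dots,z_t$ is at most $(1-c)^2+2/k$.*

*(ii) If $a\ge2$, some $s\in[a+1,a+L]$ has $z_s\ge(1-c)^2$.*

*Proof.* For (i), evaluate $M_t$ on a vector whose last $k$ entries alternate between $1$ and $-1$ and whose other entries vanish. This gives $\sum_{s=t-k+1}^t x_s\ge2(k-1)$.

For (ii), let $d_s=D(a,s-1)>0$ for $a\le s\le a+L+1$. We have $d_{a+1}=R_a-1>d_a$ and $d_{a+L+1}=c\,d_{a+L}\le d_{a+L}$. So $d_s$ attains its maximum at some $s\in[a+1,a+L]$. There $x_sd_s=d_{s+1}+d_{s-1}\le2d_s$. ∎

Let $P_t=D(t-L,t-1)$ for $t\ge L+1$. For $t\ge L+2$, define
$$p_t=P_t/R_{t-L-1},\qquad u_t=\log p_t,\qquad m_t=p_t^{-2},\qquad \xi_t=u_{t+1}-u_t .$$

**Lemma A.2.** *For $t\ge L+3$ we have $-C\le u_t\le CL$, $|\xi_t|\le C$, and*
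$$1\le z_tp_{t-1}p_t\le1+\frac{C}{t-L}, \tag{2}$$
$$(e^{\xi_t}-1)+c^2(e^{-\xi_{t-1}}-1)=m_t-z_{t-L}+O\Big(\frac1{t-L}\Big). \tag{3}$$

*Proof.* Write $[\cdot,\cdot]$ for the determinant on $\mathbb R^2$. Take any sequence $V_t\in\mathbb R^2$ with
$$V_{t+1}=x_tV_t-V_{t-1},\qquad [V_t,V_{t+1}]=1.$$
Put $U_a=(R_a-1)V_a-V_{a+1}$. Then $D(a,t)=[U_a,V_{t+1}]$, since both sides satisfy the same recursion and initial conditions.

Let $W_t=V_{t+1}-cV_t$. For $t\ge L+1$, Proposition 1 says $[U_{t-L},W_t]=0$. Since $[W_t,V_t]=-1$ and $[U_{t-L},V_t]=P_t$,
$$V_{t+1}-cV_t=W_t=-U_{t-L}/P_t. \tag{4}$$

The recursion gives $U_{a+1}=V_a+(R_a+1)V_{a+1}$. Using $R_a-R_{a-1}=x_a+2$, we obtain
$$[U_a,U_{a+1}]=R_a^2,\qquad [U_{a-1},U_{a+1}]=R_{a-1}R_ax_a-(x_a+2)^2 .$$
It also gives $[W_t,W_{t+1}]=z_{t+1}$ and $W_{t-1}-cW_t=z_tV_t$. Taking the determinant of the last identity with $W_{t+1}$ yields
$$c[W_{t-1},W_{t+1}]=z_t(1-z_{t+1})+c^2z_{t+1}.$$

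Now substitute (4), with $a=t-L$. First, $z_{t+1}=R_a^2/(P_tP_{t+1})$, which gives (2). Second, for $a\ge3$,
$$(1-z_{t+1})\frac{p_{t+1}}{p_t}+c^2\,\frac{R_aR_{a-2}}{R_{a-1}^2}\,\frac{p_{t-1}}{p_t}=cx_a-\frac{c(x_a+2)^2}{R_{a-1}R_a}. \tag{5}$$

Both terms on the left are positive, so $p_{t-1}/p_t\le C$. By (2) and $z_t<1$, we have $p_{t-1}p_t\ge1$. Hence $p_t\ge1/C$. Next,
$$z_{t+1}p_{t+1}/p_t=(R_a/R_{a-1})\,m_t\le C,$$
so (5) gives $p_{t+1}/p_t\le C$. Thus $|\xi_t|\le C$, and (3) follows from (5) and $cx_a=1+c^2-z_a$. Finally, Hadamard's inequality gives $P_t\le R_a(c+1/c)^{L-1}$, so $u_t\le CL$. ∎

Define
$$\varphi(\xi)=e^\xi-1-\xi,\qquad \Psi(v)=\int_0^v2e^{-s}\sinh s\,ds,\qquad S_t=\sum_{s=t-L}^tz_s .$$

**Lemma A.3.** *Let $\mathcal E_t=S_t-\Psi(|u_t|)+c^2u_{t-1}$. For $t\ge L+4$,*
$$\mathcal E_{t+1}-\mathcal E_t\ge c^2\varphi(-\xi_{t-1})-\frac{C}{t-L}. \tag{6}$$
*Consequently $\sum_{t=L+3}^T\xi_t^2\le C(L+\log T)$.*

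*Proof.* By (2) and (3),
$$z_{t+1}-z_{t-L}\ge2e^{-u_t}(\cosh u_{t+1}-\cosh u_t)-c^2\xi_{t-1}+c^2\varphi(-\xi_{t-1})-\frac C{t-L}.$$
The first term on the right equals $\int_{|u_t|}^{|u_{t+1}|}2e^{-u_t}\sinh s\,ds$. We claim it is at least $\Psi(|u_{t+1}|)-\Psi(|u_t|)$.

If $u_t\ge0$, this holds in either orientation of the integral because $e^{-s}$ is decreasing. If $u_t<0$, then $p_tp_{t+1}\ge1$ gives $u_{t+1}\ge|u_t|$, and $e^{-u_t}\ge e^{-s}$ on the range of integration. This proves (6).

Sum (6), using $|\mathcal E_t|\le CL$ and $\varphi(\xi)\ge\xi^2/C$ for bounded $\xi$. ∎

### A.3 Proof of Theorem 1

Let $J$ be the $L\times L$ matrix with ones next to the diagonal, $c$ in the last diagonal position, and zeros elsewhere. The equation for $\alpha$ has a solution in $(0,\pi/(L+1))$ by the intermediate value theorem. Any such solution makes $(\sin j\alpha)_{j=1}^L$ a positive eigenvector of $J$. By the Perron–Frobenius theorem, $\alpha$ is unique and $x^*=2\cos\alpha$ is the largest eigenvalue of $J$.

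By Proposition 1, subtracting $c$ from the last diagonal entry of $M_t$ leaves a singular positive semidefinite matrix. Eliminate its first row and column. For $t>L$, we obtain an $L\times L$ tridiagonal matrix with smallest eigenvalue zero. Its diagonal is $x_{t-L+1},\dots,x_t$, with $c$ subtracted from the last entry and $1/(R_{t-L}-1)$ from the first. The latter term vanishes as $t\to\infty$.

Fix $L$ and take any sequence of times tending to infinity. Along a subsequence, the shifts of the bounded sequence $(u_t,x_t,z_t)$ converge pointwise to a two-sided sequence indexed by $j\in\mathbb Z$. This limit satisfies (2), (6) and the eigenvalue condition without error terms.

In the limit, $\mathcal E_j$ is bounded and nondecreasing. By (6), $\xi_j\to0$ as $j\to\pm\infty$, and by (2), $x_{j+1}-x_j\to0$. With a constant diagonal $x$, the matrix above is conjugate by a change of signs to $xI-J$. The eigenvalue condition therefore forces $x_j\to x^*$ in both directions.

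By (2), $u_j$ and hence $\mathcal E_j$ have the same limit in both directions. So $\mathcal E_j$ is constant. Then (6) gives $\xi_j\equiv0$, and so $x_j\equiv x^*$. This shows $x_t\to x^*$, and (1) gives the rate $q(2+2\cos\alpha)$.

The matrix $J$ for window $L$ is a proper principal submatrix of the irreducible matrix for window $L+1$, so $x^*$ increases strictly in $L$. Also $\alpha\to0$ as $L\to\infty$. As $K\to\infty$, we have $c\to0$ and $x^*\to2\cos(\pi/(L+1))$. ∎

### A.4 Proof of Theorem 2(a)

From now on $K\ge3$, so $c\le1/2$. Put $\theta=\sqrt T/L$. By (1), it suffices to show $\sum_{t\le T}z_t\le C\theta T$.

We may assume $T>L+1$, since otherwise nothing is lost. We may also assume that $\theta$ is below a small constant depending on $K$, since $z_t<1$. Let $N=\lfloor T/L\rfloor$ and $T'=(N+1)L+1$. Then
$$\theta\ge L^{-1/2},\qquad N\le\theta^2L,\qquad \log T'\le C\theta L .$$

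By Lemma A.1(ii) and (2), some $t_0\in[L+4,2L+3]$ has $u_{t_0}\le C$. Say that $t$ is a *fall* if $p_{t+1}<cp_t$.

**Lemma A.4.** *At most $C\theta L$ falls $t\in[t_0,T']$ have $u_t\ge2/\theta$.*

*Proof.* Let $\chi(u)=\min\{1,(\theta u-1)_+\}$ and $X(u)=\int_{-\infty}^u\chi$. Multiply (3) by $\chi(u_t)$ and sum over $[t_0,T']$. By Lemma A.3, the relevant $\xi_t^2$ sum to at most $CL$.

On the left, $\chi$ is $\theta$-Lipschitz, so
$$\chi(u_t)\xi_t=X(u_{t+1})-X(u_t)+O(\theta\xi_t^2),$$
and likewise for $\chi(u_t)\xi_{t-1}$. The telescoped terms total at least $X(u_{T'+1})-c^2X(u_{T'})-C\ge-C$. So the left side is at least $\sum_t\chi(u_t)\varphi(\xi_t)-C\theta L$.

For the right side, let $\eta(m)=\int_m^\infty\chi(-\tfrac12\log y)\,dy$. This function is convex and nonincreasing, with $0\le\eta\le e^{-2/\theta}\le\theta$. Convexity gives
$$\chi(u_t)(m_t-z_{t-L})\le\eta(z_{t-L})-\eta(m_t).$$
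Replacing $\eta(z_{t-L})$ by $\eta(z_t)$ changes the sum by at most $\theta L$. The derivative of $u\mapsto\eta(e^{-2u})$ is $2e^{-2u}\chi(u)$, which is $C\theta$-Lipschitz. Hence by (2),
$$\eta(z_t)\le\eta(e^{-u_{t-1}-u_t})\le\tfrac12\big(\eta(m_{t-1})+\eta(m_t)\big)+C\theta\xi_{t-1}^2 .$$
So the right side, including the errors in (3), is at most $C\theta L$.

Each fall with $u_t\ge2/\theta$ contributes at least $\varphi(\log c)>0$ to $\sum_t\chi(u_t)\varphi(\xi_t)$. The count follows. ∎

Call an interval $[s,s']$ *$\vartheta$-quiet* if $z_t\le\vartheta(1+e^{-\theta(t-s)})$ throughout it. This property survives removing an initial segment.

**Lemma A.5.** *Let $I=[s,s']$ be $\vartheta$-quiet, where $\vartheta\ge\theta$ and $\vartheta+1/s$ is below a threshold depending only on $K$. Remove from $I+L$ its maximal initial run of falls, and then $\lceil5/\theta\rceil$ further generations. What remains is $(\vartheta+C/s)$-quiet.*

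*Proof.* Put $h_t=e^{-\theta(t-L-s)}$. Take $\vartheta_1=\vartheta+C/s$ large enough to absorb the error in (3), and let $p_\star=\vartheta_1^{-1/2}$. The threshold ensures $s\geq4$ and $3\vartheta_1\le(1-c)^2$.

Write $\delta_t=p_{t+1}-cp_t$. Multiply (3) by $p_t$ and use $1/p\ge\vartheta_1(2p_\star-p)$. For $t\in I+L$, we get
$$\delta_t\ge c\,\delta_{t-1}+\big[(1-c)^2-\vartheta_1(2+h_t)\big]p_t+2\vartheta_1p_\star. \tag{7}$$
The bracket is nonnegative.

Let $t_1$ be the first element of $I+L$ that is not a fall, and let $t_2=t_1+1$. If $t_1$ does not exist or $t_2\notin I+L$, nothing remains to prove. Otherwise $\delta_{t_1}\ge0$, so $\delta_{t_2}\ge2\vartheta_1p_\star$.

Define
$$k_t=e^{-\theta(t-t_2)},\qquad \underline p_t=p_\star(1-k_t),\qquad \underline\delta_t=\underline p_{t+1}-c\underline p_t .$$
At $t_2$ we have $\underline p_{t_2}=0\le p_{t_2}$ and $\underline\delta_{t_2}\le\theta p_\star\le\delta_{t_2}$. For $t>t_2$, since $h_t\le k_t$,
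$$\underline p_{t+1}-(1+c^2)\underline p_t+c^2\underline p_{t-1}\le\theta p_\star k_t\le2\vartheta_1p_\star-\vartheta_1(2+h_t)\underline p_t .$$
So $(\underline p,\underline\delta)$ satisfies (7) with the inequality reversed. Induction, using $p_{t+1}=cp_t+\delta_t$, gives $p_t\ge\underline p_t$ on $[t_2,s'+L]$.

For $t>t_2+1$ in this range, (2) now gives $z_t\le(1+C/s)\vartheta_1(1-k_{t-1})^{-2}$. Let $s''=t_2+1+\lceil2/\theta\rceil$. For $t\ge s''$ we have $k_{t-1}\le e^{-2}e^{-\theta(t-s'')}$, and $(1-k)^{-2}\le1+4k$ for $0\le k\le1/4$. So $[s'',s'+L]$ is $(\vartheta+C/s)$-quiet. Finally, $s''\le t_1+\lceil5/\theta\rceil$. ∎

We now iterate over the blocks $B_n=[nL+2,(n+1)L+1]$. Note first that $p_t\ge1/C$, and $p_t$ shrinks by a factor of at least $1/c$ at each fall. So all but the last $C/\theta$ members of a run of falls have $u_t\ge2/\theta$. By (2), those members also have $z_t\le Ce^{-2/\theta}\le\theta$.

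The interval $I=[\lceil1/\theta\rceil,L+1]\subset B_0$ has zero loss, so it is $\theta$-quiet. Apply Lemma A.5 to it. All but $C/\theta$ members of $B_1$ then lie in two disjoint $C\theta$-quiet intervals, possibly empty. One is the initial part of the run of falls, and the other is supplied by the lemma.

Apply Lemma A.5 repeatedly to both intervals until they reach $B_N$. The parameter $\vartheta$ grows by at most $\sum_{n\le N}C/(nL)\le C\theta$, so the lemma continues to apply. The runs removed in $B_2,\dots,B_N$ are disjoint and lie in $[t_0,T']$. By Lemma A.4, the total length removed is at most
$$CN/\theta+C\theta L\le C\theta L .$$

Thus in each block $B_1,\dots,B_N$, all but $C\theta L$ generations have $z_t\le C\theta$. Summing gives $\sum_{t\le T}z_t\le C\theta LN\le C\theta T$. ∎

### A.5 Proof of Theorem 2(b) and (c)

Put $m^*=(1-c)^2$ and $\gamma=c/(1-c)$. Define
$$b(m)=\frac{1-c^2}{2}\Big(\frac m{m^*}-1-\log\frac m{m^*}\Big)\ge0,\qquad \Delta=\frac1L+\Big(\frac{L^2}T\Big)^{1/3}+\frac{L^2}T .$$
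For $t\ge3L$ and $L\ge5$, (2) gives
$$z_t=\tfrac12(m_{t-1}+m_t)+O(\xi_{t-1}^2+1/t). \tag{8}$$
By Lemma A.3, it follows that
$$\sum_{t=3L}^{T-1}(z_t-m_t)=O(L+\log T). \tag{9}$$

**Lemma A.6.** *There is $\varepsilon_0\in(0,1]$, depending only on $K$, such that for $L\ge5$, $T\ge5L$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac1T\sum_{t=3L}^{T-1}b(m_t)\le C\Big(\varepsilon+\frac\Delta\varepsilon\Big).$$

*Proof.* Let $N=\lfloor T/L\rfloor$. For $4\le n\le N$, set
$$d_n=\sum_{s=(n-2)L}^{(n+1)L}\Big(\xi_s^2+\frac1s\Big),\qquad \Delta_n=\frac1L+d_n^{1/3}+d_n .$$
Lemma A.3 gives $\sum_nd_n\le C(L+\log T)$. The ratio $(L+\log T)/N$ is at most $CL^2/T$ if $\log T\le L$, and at most $C/L^3$ otherwise. With Hölder's inequality, this gives
$$L+\log T+\sum_n\Delta_n\le CN\Delta. \tag{10}$$
In Steps 1 to 3, let $nL\le t<(n+1)L$.

*Step 1: $m_t$ cannot be much larger than $m^*$.* If $0\le t-s<k\le L$, then (8) and the Cauchy–Schwarz inequality give
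$$|z_s-m_t|\le C(\sqrt{kd_n}+d_n).$$
Apply Lemma A.1(i) with $k=\min\{L,\lceil d_n^{-1/3}\rceil\}$ to get $m_t\le m^*+C\Delta_n$. It follows that
$$\tfrac12\log(m_t/m^*)+\varepsilon\,b(m_t)\le C\Delta_n. \tag{11}$$
Indeed, the left side is nonpositive if $m_t\le m^*$, and at most $C(m_t-m^*)$ otherwise.

*Step 2: a nearly conserved quantity.* For $s\ge3L$, let $E_s=S_s+\gamma m_s-b(m_s)$. Up to an additive constant, this equals $S_s-m_s/2-(1-c^2)u_s$. Expanding (3) and using (8),
$$E_{s+1}-E_s=c^2(\xi_s-\xi_{s-1})+O(\xi_s^2+\xi_{s-1}^2+1/s).$$
Hence $|E_s-E_t|\le C\Delta_n$ for $s\in[t-L,t]$. Put $\beta_s=E_s/(L+1+\gamma)$. Since $|u_s|\le CL$ and $m_s\leq C$, we have $|\beta_s|\le C$.

*Step 3: a majorant.* Let $g_s=-\varepsilon(z_s-\beta_s)$. Define $H_{3L}=0$, $H_{s+1}=H_s+g_s$ and $w_s=e^{H_s}$. By Step 2 and $|z_t-m_t|\le C\Delta_n$,
$$H_{t+1}-H_{t-L}=-\varepsilon\big(S_t-(L+1)\beta_t\big)+O(\Delta_n)=-\gamma g_t-\varepsilon\,b(m_t)+O(\Delta_n).$$
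As $|g_t|\le C\varepsilon$, a small enough $\varepsilon_0$ ensures $ce^{-g_t}<1$ and
$$\log(1-ce^{-g_t})\ge\tfrac12\log m^*+\gamma g_t-C\varepsilon^2.$$
Adding the last two displays and using (11),
$$\log\frac{w_{t+1}-cw_t}{w_{t-L}}\ge\tfrac12\log m_t-C(\varepsilon^2+\Delta_n). \tag{12}$$

*Step 4: comparison.* Choose the sequence $V$ of Lemma A.2 so that $V_{3L},V_{3L+1}$ is the standard basis. With $a=t-L$, identity (4) gives
$$|V_{t+1}|\le c|V_t|+\sqrt{m_t}\ \frac{(R_a-1)|V_a|+|V_{a+1}|}{R_{a-1}} .$$

Suppose $|V_s|\le Zw_s$ on $[3L,nL]$. For $nL\le t<(n+1)L$, both $a$ and $a+1$ lie in this range. Since $w_{a+1}\le Cw_a$, the last term above is at most $(1+C/t)\sqrt{m_t}\,Zw_{t-L}$. By (12), this is at most $Ze^{A_n}(w_{t+1}-cw_t)$, where $A_n=C(\varepsilon^2+\Delta_n)$. Induction on $t$ therefore gives $|V_s|\le Ze^{A_n}w_s$ on $[3L,(n+1)L]$.

On $[3L,4L]$ we may take $Z=e^{CL}$. Iterate up to $n=N$, and use $|V_T||V_{T+1}|\ge[V_T,V_{T+1}]=1$. With (10), this yields
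$$-H_T\le CN(\varepsilon^2+\Delta).$$

On the other hand, $-H_T=\varepsilon\sum_{s=3L}^{T-1}(z_s-\beta_s)$, and
$$(L+1+\gamma)(z_s-\beta_s)=b(m_s)+\big((L+1)z_s-S_s\big)+\gamma(z_s-m_s).$$
The middle terms sum to $O(L^2)$, because only boundary terms survive. The last terms sum to $O(L+\log T)$ by (9). Using (10) once more,
$$\frac{\varepsilon}{L+1+\gamma}\sum_{s=3L}^{T-1}b(m_s)\le CN(\varepsilon^2+\Delta).$$
This proves the lemma. ∎

*Part (b).* If $L\le4$, Lemma A.1(ii) already gives $\Lambda(T)\ge1/C$. Otherwise take $\varepsilon=\varepsilon_0$. Lemma A.6 shows that the average of $\log(1/m_t)$ over $[3L,T-1]$ is at most $C(1+L^2/T)$. By Jensen's inequality, the average of $m_t$ is at least $\exp(-C(1+L^2/T))$. Lemma A.2 gives $z_t\ge m_t/C$, and (1) completes the proof.

*Part (c).* The bound is trivial if $L\le4$ or $T\le L^2$. Otherwise $T\ge5L$ and $\Delta\le3$. Take $\varepsilon=\varepsilon_0\sqrt{\Delta/3}$ in Lemma A.6. Since $m_t\le C$, we have $b(m_t)\ge(m_t-m^*)^2/C$. The Cauchy–Schwarz inequality and (9) give
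$$\frac1T\sum_{t=2}^Tz_t=(1-c)^2+O(\Delta^{1/4}).$$
Here $\Delta^{1/4}\le C\big(L^{-1/4}+(L^2/T)^{1/12}\big)$. The result follows from (1), because
$$K-\frac{(K-1)^2}{K}(1-c)^2=\frac{4(K-1)}K. \qquad ∎$$
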